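# REPLACING THE VALID CUTTING PLANES OF CONCAVE MINIMIZATION BY QUASI-POLYNOMIALLY MANY ONE-VERTEX CUTS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cutting plane method of Marcotte and Wu deletes a degenerate vertex by imposing all of its valid cutting planes at once. We ask how many cuts are needed if they are imposed one at a time and each may remove only one vertex of the current polytope. In every fixed dimension $n\ge3$, we prove that $q^{O((\log q)^{n-3})}$ cuts suffice, where $q$ is the number of adjacent vertices. The bound does not depend on the coordinates. With the total number of facets in place of $q$, it also holds for passing from any $n$-polytope to any $n$-polytope inside it. Cuts must be allowed at vertices which are not local minimizers: for every $r$, we give an example with a linear objective on which $r$ such cuts per iteration at local minimizers never lead to termination.

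## 1. Introduction

Our starting point is the problem

$$(P)\qquad \min\{f(x)\mid x\in X\},$$

where $f$ is concave and $X\subset\mathbb R^n$ is an $n$-dimensional polytope. Let $z$ be a vertex of $X$ with adjacent vertices $v_1,\dots,v_q$. Every solution $\pi$ of

$$(v_i-z)^T\pi\ge1,\qquad i=1,\dots,q, \tag{1}$$

gives an inequality $\pi^T(x-z)\ge1$ which removes $z$ and no other vertex. The vertex solutions of (1) give the *valid cutting planes* of Marcotte and Wu [1]. Imposed together, they reduce $X$ to the convex hull of its other vertices. This is the safeguard which [1] adds to Tuy's method [2] to obtain finite termination.

An ordinary cutting plane iteration adds a single inequality. Can the safeguard be carried out in that way, and at what cost? One cannot simply take the valid cutting planes in turn. When $z$ is degenerate, the first one may create new vertices, and the second may cut off many of them.

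The closest earlier work comes from polytope theory. Read backwards, a cut which removes one vertex is a *pyramidal extension* in the sense of Gubeladze [3]. He proved that nested polytopes of dimension at most three are joined by a finite chain of such extensions. He also obtained a relaxed version in dimension four and a transfinite version in all dimensions, and he conjectured that finite chains need not exist in dimension four [4, Conjecture 4.4(a)]. O'Rourke and Vîlcu [5] slice pyramids from three-dimensional polytopes. Angulo, Ahmed, Dey and Kaibel [6] study the convex hull left after deleting vertices, but not chains of cuts leading to it.

Our purpose is to bound the length of the chain. We obtain a polynomial bound for $n=3$, the bound $q^{O(\log q)}$ for $n=4$, and a quasi-polynomial bound for every fixed $n$. In particular the conjecture just quoted does not hold. The main step uses a problem of lower dimension to steer the cuts so that they clear a prescribed simplex. The simplices are chosen from $\epsilon$-nets [7], following the idea of Clarkson's linear programming algorithm [8]. In dimension three we also remove light constraints first, in the spirit of Dobkin and Kirkpatrick [9].

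Section 2 bounds the number of pyramids into which the part removed by an arbitrary cut can be split. Section 3 turns the pyramids into cuts and shows that these cannot be confined to local minimizers. Section 4 concludes.

## 2. Splitting A Cap into Pyramids

We work in homogeneous coordinates. Logarithms have base 2.

**Notations:** A *system* $S=(t;h_1,\dots,h_m)$ is a list of linear forms on a finite-dimensional real space. We call $t$ its *base* and $1,\dots,m$ its *labels*. Its *rank* is the dimension of the span of all its forms. Put

$$Z(S)=\{t\ge0,\ h_i\ge0\text{ for all }i\},\qquad O(S)=\{t>0,\ h_i>0\text{ for all }i\text{ with }h_i\not\equiv0\}.$$

The system is *void* if $O(S)=\emptyset$. Otherwise $O(S)$ is the interior of the *cap* $Z(S)$. The system is *pyramidal*, with *apex* $p$, if $p\in Z(S)$, $t(p)=1$, and $x-t(x)p\in Z(S)$ for all $x\in Z(S)$. For a set $A$ of labels, $S_A=(t;h_i,\ i\in A)$.

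To *split* $S$, choose a label $i$ and a number $\beta>0$, and put $g=h_i-\beta t$. The *inner* system $S^{in}$ has $g$ in place of $h_i$. The *outer* system $S^{out}$ has $-g$ in place of $t$. Then

$$O(S^{out})=O(S)\cap\{g<0\},\qquad O(S^{in})=O(S)\cap\{g>0\}, \tag{2}$$

except that $O(S^{in})=O(S)$ if $g\equiv0$. A split preserves the span of the forms and commutes with restriction to a subspace.

Repeated splitting gives a binary tree, which is *complete* if every leaf is void or pyramidal. Let $N(d,m)\le\infty$ be the least number such that every system of rank at most $d$ with at most $m$ labels has a complete tree with at most $N(d,m)$ leaves.

Let $p\in Z(S)$ and $t(p)=1$. The *tent at $p$* is the following tree. List the labels with $h_i(p)>0$ in any order $i_1,\dots,i_s$. Split on them in turn with $\beta=h_i(p)$, always continuing with the inner system. The forms introduced are

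$$g_i(x)=h_i(x)-h_i(p)t(x)=h_i(x-t(x)p). \tag{3}$$

The leaves are $s$ outer systems and the last inner system.

**Assumption 1** *$S_0$ is a nonvoid system of rank $d\ge2$ on $\mathbb R^d$ with $m$ labels, and $N(d-1,m)<\infty$.*

Thus $K=Z(S_0)$ is a pointed $d$-dimensional cone. A *state* is a descendant $S$ of $S_0$ together with a set $A$ of labels such that

- every label outside $A$ has the same form as in $S_0$;
- $S_A$ has rank at most $d-1$.

For example, $(S_0,\emptyset)$ is a state. The *region* of a state is the open convex cone $D=O(S_A)$. By (2) and the first condition,

$$O(S)=D\cap\operatorname{int}K. \tag{4}$$

**Algorithm I**

- Initialization

  Take a state $(S,A)$ with region $D$, and a simplicial cone $e\subseteq K$ none of whose proper faces meets $D$. Put $L=\operatorname{span}e$.

Step 1. If $D\cap e=\emptyset$, return the state unchanged.

Step 2. Take a complete tree with at most $N(d-1,|A|)$ leaves for the restriction of $S_A$ to $L$. Extend each nonvoid leaf by the tent at its apex. Perform the same splits on $S$.

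Step 3. For each resulting leaf $S'$, put $D'=O(S'_A)$. If $D'\cap L=\emptyset$, return the state $(S',A)$. Otherwise take $p\in L$ at which the base of $S'$ equals 1 and all forms with labels in $A$ vanish. Form the tent of $S'$ at $p$. Return its last inner system, and return its $j$th outer system as a state with label set $A\cup\{i_1,\dots,i_{j-1}\}$, for each $j$.

**Remark** Step 3 alters further labels, but the altered forms and the new bases all vanish at $p$. This keeps the rank below $d$ however often the algorithm is used.

**Lemma 2.1** *(a) In the last inner system of a tent at $p$, every form except the base vanishes at $p$, and this system is pyramidal. If $S$ is itself pyramidal with apex $p$, all the outer systems are void.*

*(b) If $O(S_B)=O(S)$, the splits of a complete tree for $S_B$ give a complete tree for $S$.*

*Proof.* Part (a) follows from (3). For the last assertion, note that (3) gives $g_i\ge0$ on $Z(S)$. In (b), corresponding nodes of the two trees have the same base and, by (2), the same set $O$. These data determine whether a node is void and, if it is not, whether it is pyramidal. ∎

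**Lemma 2.2** *Algorithm I is well defined and returns at most $(m+1)^2N(d-1,m)$ leaves. Each is a pyramidal system, or a state whose region $D''$ satisfies*

$$D''\cap K\subseteq(D\cap K)\setminus e. \tag{5}$$

*Proof.* We may assume that $D$ meets $e$. The convex set $D\cap L$ misses the relative boundary of $e$, so $D\cap L\subseteq e$.

Step 2 splits only on labels in $A$. Hence each $(S',A)$ is a state and $D'\subseteq D$. If $D'\cap L=\emptyset$, then (5) holds for this state.

Suppose that $D'\cap L\ne\emptyset$, and let $t'$ be the base of $S'$. The restriction of $S'_A$ to $L$ is nonvoid. By Lemma 2.1(a) it is the last inner system of a tent, so the required point $p$ exists. Moreover, $Z(S'_A)\cap L$ is the closure of $D'\cap L$, whence

$$Z(S'_A)\cap L\subseteq e\subseteq K. \tag{6}$$

In particular $p\in K$. The labels outside $A$ have their original forms, so $p\in Z(S')$ and the tent is defined.

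For $x\in D'\cap L$, the point $x-t'(x)p$ lies in $Z(S'_A)\cap L$. By (3) and (6),

$$g_i(x)\ge0\qquad(x\in D'\cap L,\ i\notin A). \tag{7}$$

Consider the $j$th outer system and write $i=i_j$. Its base $-g_i$ and its forms with labels in $A\cup\{i_1,\dots,i_{j-1}\}$ vanish at $p\neq0$. Its other forms are original. It is therefore a state.

Let $D''$ be its region and let $x\in D''\cap K$. From $g_i(x)<0$ we get $h_i(p)t'(x)>h_i(x)\ge0$. Thus $t'(x)>0$ and $x\in D'$. Now (7) shows that $x\notin L$, which proves (5).

Finally, Step 2 gives at most $(|A|+1)N(d-1,|A|)$ leaves, and Step 3 multiplies their number by at most $m+1$. ∎

We use the $\epsilon$-net theorem [7] in the following form. For each $d$ and $\epsilon>0$ there is a number $\rho=\rho(d,\epsilon)$ with this property. Every finite set $U\subset\mathbb R^d$ with nonnegative integer weights of total $w$ has a subset $M$, $|M|\le\rho$, which meets every open half-space containing weight more than $\epsilon w$.

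**Lemma 2.3** *Let $U\subset K$ be such a weighted set. Starting from any state, at most $2^\rho$ rounds of Algorithm I, each applied to all current states, leave only pyramidal systems and states with the following property: there is a linear form $\varphi$, positive on the region, such that $U\cap\{\varphi>0\}$ has weight at most $\epsilon w$.*

*Proof.* List the cones spanned by nonempty linearly independent subsets of $M$ in order of increasing dimension, and use one round for each. No region contains the origin. By (5), a cone which has been treated meets no later region. So the hypothesis of Algorithm I holds in every round.

By Carathéodory's theorem, a final region $D$ misses the cone generated by $M$. Since $D$ is open and convex, some linear form $\varphi$ is positive on $D$ and nonpositive on $M$. (Take $\varphi=0$ if $D=\emptyset$.) The choice of $M$ gives the bound on the weight. ∎

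**Theorem 2.1** *We have $N(1,m)=1$. For each $d\ge2$ there is a constant $a_d\ge1$ such that, for all $m\ge1$,*

$$N(d,m)\le\big((m+1)^2N(d-1,m)\big)^{a_d\log(m+1)}. \tag{8}$$

*In particular, all these numbers are finite.*

*Proof.* In a nonvoid system of rank one, every $h_i$ is a nonnegative multiple of $t$, so the system is pyramidal.

Now argue by induction on $d$. Void systems and systems of smaller rank satisfy the bound. After factoring out the common kernel of the forms, we may therefore impose Assumption 1.

The cone $K$ has at most $(m+1)^{d-1}$ extreme rays. Let $U$ contain one generator of each. Call a cone spanned by $d$ linearly independent members of $U$ a *piece*. The pieces cover $K$, and there are at most $(m+1)^{d^2}$ of them.

Suppose that the region of a state meets $\mu$ pieces. Weight each $u\in U$ by the number of these pieces having $u$ as a generator. The total weight is $d\mu$. Apply Lemma 2.3 with $\epsilon=1/(2d)$. A piece meeting a resulting region is one of the $\mu$ pieces, by (5), and it has a generator with $\varphi>0$. There are thus at most $\mu/2$ such pieces.

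Start from $(S_0,\emptyset)$ and repeat this procedure $\lfloor d^2\log(m+1)\rfloor+1$ times, choosing the weights separately for each state. Every remaining region then misses $K$, so every remaining state is void by (4). The tree is complete. Each branch has passed through $O_d(\log(m+1))$ rounds, and Lemma 2.2 gives (8). ∎

**Theorem 2.2** *For each $d\ge4$ there is a constant $b_d$ such that*

$$N(d,m)\le m^{\,b_d(\log m)^{d-4}}\qquad(m\ge2).$$

*Proof.* By (8), it suffices to treat $d=4$. Let $T(x)$ be the largest number of leaves needed for a system of rank at most four which is void or whose cap has at most $x$ facets. By Lemma 2.1(b), one label per facet is enough. Hence $T(x)$ is finite by Theorem 2.1. We show that it grows polynomially.

Take $S_0$ as in Assumption 1, with $d\le4$, $k$ facets and at most $k$ labels. Weight a generator of each extreme ray of $K$ by the number of facets containing it. Since $K$ is a cone over a polytope of dimension at most three, the total weight is at most $6k$.

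Run the procedure of Lemma 2.3 from $(S_0,\emptyset)$ with $\epsilon=1/12$, with one change. In each tent of Step 3, keep only the first 36 outer systems as states, and set the others aside. Then $|A|$ grows by at most 35 per round. Consequently $|A|$, the number of leaves in Step 2, the number of states and the number of tents are all bounded by absolute constants.

For a nonvoid state with region $D$, (4) shows that every facet of its cap comes either from a facet of $\overline D$ or from a facet of $K$ meeting $D$. For a final state, every facet of $K$ meeting $D$ has a generator with $\varphi>0$. Its cap therefore has at most $k/2+O(1)$ facets.

We next order the labels in each tent so that, for $j>36$, the $j$th outer system is void or has at most $12k/j+O(1)$ facets. The order is chosen backwards. Let $J$ be the set of the $j$ labels not yet placed. For $i\in J$ put

$$E_i=\{g_i<0,\ g_l>0\text{ for all }l\in J\setminus\{i\}\text{ with }g_l\not\equiv0\}.$$

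If $i$ is put in position $j$, the region of its outer system is $E_i$ intersected with at most $|A|$ open half-spaces. If some $E_i$ is empty, choose that label.

Otherwise regard the forms $g_l$ as forms on $\mathbb R^d/\mathbb Rp$, which has dimension at most three. Any four of the half-spaces $\{g_l>0\}$ have a common point, so all of them do, by Helly's theorem. None of the inequalities is redundant, because no $E_i$ is empty. Since $j>36$, it follows that $d=4$ and that they define a cone over a $j$-gon. Thus $E_i$ is defined by just three forms, namely $g_i$ and its two neighbours in the polygon.

The cone $K$ has at most $3k$ two-dimensional faces, and each meets at most two of the sets $E_i$. Indeed, among three points of such a face, taken from three different sets, one is a nonnegative combination of the other two. This contradicts the signs of the corresponding form $g_i$. We may therefore choose $i$ so that $E_i$ meets at most $6k/j$ of these faces. It then meets the relative boundaries of at most $12k/j$ facets.

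Suppose that $E_i$ meets a facet $\sigma$ but not its relative boundary. Then $E_i\cap\operatorname{span}\sigma\subseteq\sigma$. As $E_i+\mathbb Rp=E_i$ and $\sigma$ contains no line, we have $p\notin\operatorname{span}\sigma$. So every line $x+\mathbb Rp$ in $E_i$ crosses the relative interior of $\sigma$ transversally. This can happen for at most two facets. The required order therefore exists.

Completing the trees of the final states and of the systems set aside gives, for an absolute constant $C\ge1$,

$$T(k)\le C\Big(1+T(k/2+C)+\sum_{j=37}^{k}T(12k/j+C)\Big).$$

For $k\ge6C$ we have $k/2+C\le2k/3$ and $12k/j+C\le\max\{18k/j,3C\}$. Choose $c\ge2$ so that

$$C\Big((2/3)^c+\sum_{j\ge37}(18/j)^c\Big)\le\tfrac12,$$

and put $B=4C\,T(6C)$. The bound $T(k)\le Bk^c$ is clear for $1\le k<6C$. For larger $k$ it follows by induction from

$$T(k)\le\tfrac12Bk^c+C\big(1+kT(3C)\big)\le Bk^c.$$

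Finally, $N(4,m)\le T(m+1)$. ∎

## 3. Cutting Plane Method with One Cut at A Time

We identify affine functions on $\mathbb R^n$ with linear forms on $\mathbb R^{n+1}$ by means of $x\mapsto(x,1)$.

**Definition 3.1** *An affine inequality is a one-vertex cut for $(z,X)$ if $z$ is the only vertex of the polytope $X$ which violates it. In a sequence of such cuts, the condition always refers to the current polytope.*

**Definition 3.2** *Let $X$ and $X\cap\{t\le0\}$ be $n$-dimensional polytopes. A system $S$ with base $t$ describes $(X,t)$ if*

$$O(S)=\{\lambda(x,1)\mid\lambda>0,\ x\in\operatorname{int}X,\ t(x)>0\}.$$

The facet inequalities of $X$ give such a system. If $t>0$ somewhere on $X$, so do those of $X\cap\{t\ge0\}$.

**Lemma 3.1** *If $S$ describes $(X,t)$ and has a complete tree with $N$ leaves, then at most $N$ successive one-vertex cuts reduce $X$ to $X\cap\{t\le0\}$. They are given by the bases of the nonvoid leaves, each outer subtree being visited before the corresponding inner subtree.*

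*Proof.* We use induction on $N$. If $S$ is void, so are all its descendants, and no cut is needed.

Let $S$ be a nonvoid pyramidal leaf. Its apex is a positive multiple of some $(z,1)$ with $z\in X$. Every point of $X$ with $t>0$ lies on a segment from $z$ to $X\cap\{t=0\}$. So $z$ is the only vertex with $t>0$, and one cut suffices.

Now let the root be split by $g=h_i-\beta t$. If $S^{out}$ is void, (2) shows that $S^{in}$ describes $(X,t)$, and induction applies.

Otherwise there is a point $x\in\operatorname{int}X$ with $t(x)>0$ and $g(x)<0$. We claim that

$$X\cap\{t\le0\}\subseteq X':=X\cap\{g\ge0\}. \tag{9}$$

If not, take $y\in X$ with $t(y)\le0$ and $g(y)<0$. The segment $[x,y]$ contains a point with $t=0$ and $h_i=g<0$. This is impossible, since $h_i\ge0$ on $X\cap\{t\ge0\}$.

By (2) and (9), $S^{out}$ describes $(X,-g)$ and $S^{in}$ describes $(X',t)$. Apply the induction hypothesis to these two pairs in turn. ∎

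**Theorem 3.1** *For each $n\ge3$ there is a constant $c_n$ with the following property. If $Q\subseteq X$ are $n$-dimensional polytopes with $m$ facets in total, then $X$ can be reduced exactly to $Q$ by at most*

$$m^{\,c_n(\log m)^{n-3}}$$

*successive one-vertex cuts.*

*Proof.* Impose the facet inequalities of $Q$ in turn. Before each of them, the current polytope has at most $m$ facets. Lemma 3.1 gives at most $mN(n+1,m)$ cuts altogether, and Theorem 2.2 applies. ∎

**Remark** For $n\le2$, Theorem 2.1 gives a finite chain in the same way. If $Q\neq\emptyset$ has dimension less than $n$, adjoin $n-\dim Q$ points of $X$ to form an iterated pyramid over $Q$. Once this has been reached, each adjoined point can be removed by one cut. Hence any two nested polytopes are joined by finitely many pyramidal extensions, contrary to [4, Conjecture 4.4(a)].

**Algorithm II**

- Initialization

  Take an $n$-polytope $X$ and a vertex $z$. If the other vertices lie in a hyperplane, cut along it and stop. Otherwise list the valid cutting planes for $(z,X)$ as inequalities $t_1\le0,\dots,t_s\le0$, and set $X_0=X$.

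- $k$th iteration, $k=1,\dots,s$

1. Form the system with base $t_k$ from the other facet inequalities of $X_{k-1}\cap\{t_k\ge0\}$.
2. Construct a complete tree for it as in Section 2.
3. Impose the cuts of Lemma 3.1 one by one, obtaining $X_k=X_{k-1}\cap\{t_k\le0\}$.

**Theorem 3.2** *Let $n\ge3$, and let $z$ have $q$ adjacent vertices. Algorithm II reduces $X$ to the convex hull of its other vertices by at most*

$$q^{\,c_n'(\log q)^{n-3}}$$

*one-vertex cuts, where $c_n'$ depends only on $n$.*

*Proof.* The case settled in the initialization is clear. Otherwise, by [1, Lemma 3.3], intersecting $X$ with all the valid cutting half-spaces gives the convex hull of the other vertices. Each valid cutting plane is spanned by $n$ adjacent vertices of $z$, so $s\le\binom qn$.

Apart from its base, a facet of $X_{k-1}\cap\{t_k\ge0\}$ lies in an earlier valid cutting plane or in a facet of $X$ which meets $\{t_k>0\}$. Such a facet of $X$ contains $z$, the only vertex with $t_k>0$. There are at most $\binom q{n-1}$ facets containing $z$. Each system therefore has at most $\binom qn+\binom q{n-1}\le q^n$ labels. The number of cuts is at most $q^nN(n+1,q^n)$, and Theorem 2.2 applies. ∎

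Algorithm II can thus replace the simultaneous cuts in Step 4 of [1, Algorithm II] without changing the polytope obtained. Its intermediate cuts are chosen without regard to $f$. The next theorem shows that, for general concave objectives, one cannot insist on cutting only at local minimizers, however the cuts are selected.

**Theorem 3.3** *For every $r\ge1$ there are a polytope $X\subset\mathbb R^3$, a three-dimensional polytope $B\subset X$ and a linear function $f$ with the following property. Suppose that each iteration selects a vertex which locally minimizes $f$ on the current polytope, and imposes simultaneously at most $r$ one-vertex cuts for that vertex. Then every iterate contains $B$. In particular, the feasible set is never exhausted.*

*Proof.* Let $G$ be a polygon with $2(r+2)$ sides in the plane $x_3=0$, symmetric about the origin. Write its inequalities as $|a_j^Tu|\le1$, $j=1,\dots,r+2$, where $u=(x_1,x_2)$. The vectors $a_j$ are pairwise nonparallel. Put $f=-x_3$ and

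$$B=\operatorname{conv}(G,(0,0,-1)),\qquad X=\operatorname{conv}(B,(\delta,0,1),(-\delta,0,1)),$$

with $\delta>0$ so small that $X\cap\{x_3\le0\}=B$.

We prove that every iterate contains $B$ and has at least two vertices with $x_3>0$. Suppose that this holds for the current polytope. The selected vertex $z$ is a highest one, and the cuts preserve all other vertices. These include the vertices of $B$, which are vertices of $X$ when $\delta$ is small. So $B$ survives, and only the case of exactly two vertices $z,w$ above the plane needs attention.

Suppose that $w$ is the only such vertex after the iteration. The new polytope is then $\operatorname{conv}(B,w)$, and its part with $x_3\ge0$ is $\operatorname{conv}(G,w)$. Write $w=(\bar w,\eta)$ and $s=x_3/\eta$. The facet inequalities of the new polytope include

$$\pm a_j^T(u-s\bar w)\le1-s,\qquad j=1,\dots,r+2.$$

At $z=(\bar z,z_3)$ we have $s\ge1$. Thus $z$ violates at least one inequality of the $j$th pair, unless $s=1$ and $a_j^T(\bar z-\bar w)=0$. Since $z\ne w$, the exception occurs for at most one $j$.

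The new polytope therefore has at least $r+1$ facet inequalities which were not valid before. Each of them must be one of the $r$ cuts, a contradiction. ∎

**Remark** The objective in Theorem 3.3 is linear, whereas Section 3 of [1] assumes strong concavity. We make no corresponding claim under that assumption. Theorems 3.1 and 3.2 do not involve the objective.

## 4. Conclusions

In fixed dimension, the simultaneous valid cuts of [1] can be simulated by quasi-polynomially many cuts which remove one vertex each. In dimension three, polynomially many suffice. The same is true of any other cut, in terms of the number of facets of the polytope.

The cuts used correspond to solutions of (1) for the current polytope, but not necessarily to vertex solutions. Our bounds count these cuts and do not control the bit size of their coefficients.

Every valid cutting plane must occur in a chain which deletes a vertex, but this gives only a polynomial lower bound in fixed dimension. We leave open whether polynomially many one-vertex cuts always suffice when $n\ge4$.
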